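# Multilevel CNNs for Parametric PDEs Trained on Coarse Grids Only

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multilevel convolutional neural network (CNN) is analyzed whose weights are shared by all mesh levels and all iterations. One network of fixed size is shown to represent the finite element solution operator of the parametric diffusion equation exactly, on all dyadic meshes at once. For piecewise Hölder coefficients, this network is a contraction with a mesh-independent rate.

The main result concerns training. If the architecture has $p$ weights, then $p+1$ random samples on a fixed hierarchy of grids suffice. For every bounded choice of weights that is contractive on these grids, the worst-case error over all resolutions, coefficients and right-hand sides is at most a constant times the training error. Neither the number nor the resolution of the samples depends on the target accuracy. With noisy data, the error decays at the parametric rate. The required training resolution is not computable from the architecture in general, and explicit bounds are given that hold without knowing it.

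## 1 Introduction

Neural surrogates for parametric partial differential equations (PDEs) are usually trained on finite element solutions. The accuracy of the surrogate is then tied to the resolution of the data, and fine solutions are the most expensive to generate. It is therefore natural to ask whether a network trained on coarse grids can be trusted on finer ones. Such behavior has been reported for neural operators [18] and for learned multigrid methods [12], while the experiments in [21] show that it can fail.

The multilevel CNNs of Heiß, Gühring and Eigel [14] and of Schütte and Eigel [23] emulate multigrid and adaptive finite element solvers. Their weight counts grow with the resolution and the accuracy, and their theory concerns the existence of good weights. The amount of fine-grid training data that is needed is left open in [23, Section 7]. Weight sharing is used in [5] for mesh refinement and in [13] for operator approximation, also with results on expressivity.

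The known sample bounds grow as the tolerance $\varepsilon$ decreases. General operator classes require exponentially many samples [17], and holomorphic operators admit algebraic rates [1]. See [27] for convolutional neural operators. For a single fixed coefficient, the linear solution operator can be recovered from $\operatorname{polylog}(1/\varepsilon)$ solutions [6, 22], which must be resolved to the target accuracy. We know of no result for the coefficient-to-solution map in which both the number and the resolution of the samples stay bounded.

### 1.1 Neural network approach with shared weights

We consider the Darcy problem
$$-\nabla\cdot(\kappa\nabla u)=f\ \text{ in } D=(0,1)^d,\qquad u=0\ \text{ on }\partial D,$$
with $d\ge2$. The field $\kappa$ is an input of the network, so the number of parameters on which it depends plays no role. The network $\Psi_\theta$ iterates one convolutional cell to equilibrium. The cell acts on all levels simultaneously and with the same kernels, so the weights $\theta$ define a surrogate for the Galerkin solution $u_L$ for every number of levels $L$. Theorems 5.1 and 5.3 give the following result.

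**Theorem 1.1 (Coarse training data suffice).** *Fix a class of uniformly elliptic, piecewise Hölder coefficients as in Remark 2.2. Take any sufficiently large architecture from Section 4, with $p$ weights in a sufficiently large cube, and any $q<1$ close to one. There is $L_0\in\mathbb N$ with the following property.*

*Draw $p+1$ problems on $L_0$ levels independently from a distribution with a density, and let $\mathcal L(\theta)$ be the training error. Consider the weights for which the cell is a $q$-contraction on at most $L_0$ levels. Among them, $\min\mathcal L=0$. Almost surely there is $C<\infty$ such that each of them satisfies*
$$\|\nabla(u-\Psi_\theta)\|_{L^2}\le\|\nabla(u-u_L)\|_{L^2}+C\,\mathcal L(\theta)\,\|f\|_{H^{-1}}$$
*for all $L\in\mathbb N$, all $\kappa$ in the class and all $f\in H^{-1}(D)$.*

Sharing the weights of a standard multigrid network does not give such a bound. An error $\delta$ in the center of the five-point stencil adds a reaction term $\delta h^{-2}u$, which dominates on fine grids.

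The proof has three parts.

1. The auxiliary vectors that connect the levels in [23] become unknowns, and the coarse-to-fine vector is replaced by the residual error estimator. Estimator reduction makes the resulting sparse system uniformly well conditioned.
2. Every local piece of a fine problem is a rescaled piece of a coarse problem. Stability on coarse grids therefore implies stability on all grids.
3. The errors on all grids are analytic functions of the weights. Finitely many of them generate the ideal of all, and stability makes this quantitative.

### 1.2 Main contributions

We prove an exact representation by a CNN of fixed size and a generalization bound across resolutions that is linear in the training error. The bound holds for all stable weights, including those far from the constructed ones. For merely bounded coefficients, it holds with an additional stability factor. We also treat noisy data and cells that are nonlinear in their state.

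Several ingredients have precedents. Sparse extensions of multilevel matrices appear in [3, 8], estimator reduction in [7], equilibrium networks in [2], and localization of operator norms in [9]. The counting argument for generic samples is due to Sontag [24]. Analytic families are controlled through their ideals in [10], and resolution of singularities is the basis of Watanabe's learning theory [26]. A qualitative analogue of our question for transformers is studied in [16].

### 1.3 Structure of the paper

Section 2 fixes the discretization, and Section 3 derives the extended system. The architecture is defined in Section 4, and the results are stated in Section 5. Section 6 lists open problems. The longer proofs are in the appendices.

## 2 Finite element discretization and notation

### 2.1 Problem setting

Let $\mathcal T_\ell$, $\ell\ge0$, be the Freudenthal triangulation of the uniform grid of width $h_\ell=2^{-\ell}$. Under refinement, each simplex splits into $2^d$ simplices of equal volume, and each face into $2^{d-1}$ faces. Let $V_\ell\subset H_0^1(D)$ be the piecewise affine finite element space, so that $V_0=\{0\}$. The Galerkin solution $u_L\in V_L$ satisfies
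$$(\kappa\nabla u_L,\nabla v)=\langle f,v\rangle\qquad\text{for all }v\in V_L.$$
We write $\kappa_\ell$ for the elementwise mean of $\kappa$ on $\mathcal T_\ell$. The symbol $\|\cdot\|$ denotes the $L^2$ norm of functions, the Euclidean norm of vectors and the spectral norm of matrices. A number $\Lambda>1$ is fixed throughout. Constants hidden in $\lesssim$ and $\simeq$ depend only on $d$ and $\Lambda$.

### 2.2 Admissible coefficients

The network receives the coefficient together with local bounds $w_\ell$ for its roughness.

**Definition 2.1 (Admissible input).** Let $0<\rho\le1$, and let $w_\ell>0$ be piecewise constant on $\mathcal T_\ell$ for $1\le\ell\le L$. The pair $(\kappa,w)$ is *$\rho$-admissible* if $1\le\kappa\le\Lambda$, all $w_\ell\le\Lambda$, and
$$|\kappa_{\ell+1}-\kappa_\ell|\le w_\ell,\qquad \|w_{\ell+1}\|_{L^2(T)}\le\rho\,\|w_\ell\|_{L^2(T)}\qquad(1\le\ell<L,\ T\in\mathcal T_\ell).$$

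**Remark 2.2.** Every measurable $1\le\kappa\le\Lambda$ is $1$-admissible with $w_\ell=\Lambda$.

Piecewise Hölder coefficients are admissible with $\rho<1$. Suppose that $\kappa$ is uniformly $\gamma$-Hölder on all simplices that do not meet an interface $\Sigma$. Suppose also that the simplices of $\mathcal T_k$ meeting $\Sigma$ fill at most a fraction $C2^{\ell-k}$ of each $T\in\mathcal T_\ell$, for $k\ge\ell$. Then $|\kappa_{k+1}-\kappa_k|\le m_k$, where $m_k=C$ on the simplices meeting $\Sigma$ and $m_k=C2^{-\gamma k}$ elsewhere. Put
$$w_\ell^2|_T=\sum_{k\ge\ell}\rho^{-2(k-\ell)}\,|T|^{-1}\int_Tm_k^2 .$$
Both inequalities of Definition 2.1 follow from
$$w_\ell^2|_T=m_\ell^2|_T+\rho^{-2}|T|^{-1}\int_Tw_{\ell+1}^2.$$
The $w_\ell$ are uniformly bounded if $\rho^2>\max\{4^{-\gamma},1/2\}$, and $\Lambda$ is enlarged accordingly. This covers cookie problems with a bounded number of balls of arbitrary centers and radii.

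### 2.3 Multilevel basis

We use the stabilized hierarchical basis of [25]. Let $Q_\ell$ be the $L^2$ projection onto $V_\ell$. Let $\tilde Q_\ell$ be its approximation by a fixed number of Richardson steps for the mass matrix. For an interior node $\nu$ of $\mathcal T_{\ell+1}$ that is not a node of $\mathcal T_\ell$, with hat function $\varphi_\nu\in V_{\ell+1}$, put
$$\psi_\nu=h_\ell^{1-d/2}(I-\tilde Q_\ell)\varphi_\nu .$$
We assign the level $\ell$ to $\psi_\nu$. Its support has diameter $\lesssim h_\ell$. For a vector $\mathbf x$ indexed by the levels $0,\dots,L-1$, let $x_\ell\in V_{\ell+1}$ be the sum of $\mathbf x_\nu\psi_\nu$ over level $\ell$, and let $\mathcal C(\mathbf x)=\sum_\ell x_\ell$.

**Lemma 2.3.** *If the number of Richardson steps is large enough, depending only on $d$, then $\mathcal C$ is a bijection onto $V_L$ and $\|\nabla\mathcal C(\mathbf x)\|\simeq\|\mathbf x\|$.*

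*Proof.* Nodal interpolation $I_\ell:V_{\ell+1}\to V_\ell$ is uniformly bounded in $L^2$. The map $\Pi_\ell=I_\ell+\tilde Q_\ell(I-I_\ell)$ projects $V_{\ell+1}$ onto $V_\ell$, and $\Pi_\ell-Q_\ell=(\tilde Q_\ell-Q_\ell)(I-I_\ell)$. The mass matrices are uniformly well conditioned, so we can arrange $\|\Pi_\ell\|\le3/2$.

The $\psi_\nu$ of level $\ell$ lie in $\ker\Pi_\ell$ and satisfy $(I-I_\ell)\psi_\nu=h_\ell^{1-d/2}\varphi_\nu$. They therefore form a basis of this kernel. Hence $\mathcal C$ is bijective and $\|\mathbf x\|^2\simeq\sum_\ell4^\ell\|x_\ell\|^2$.

Let $v=\mathcal C(\mathbf x)$, $v_\ell=x_0+\dots+x_{\ell-1}$ and $\Delta_k=(Q_{k+1}-Q_k)v$. The classical multilevel norm equivalence [20] states that $\|\nabla v\|^2\simeq\sum_k4^k\|\Delta_k\|^2$. Moreover,
$$\Delta_k=\sum_{\ell\ge k}(Q_{k+1}-Q_k)x_\ell,\qquad v_\ell-Q_\ell v=\sum_{k\ge\ell}\Pi_\ell\cdots\Pi_k\Delta_k .$$
Young's inequality, with the summable sequences $2^{-j}$ and $(3/4)^j$ respectively, gives the two bounds. ∎

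Consequently $u_L=\mathcal C(\mathbf x)$, where $A\mathbf x=\mathbf b$, $A_{\nu\nu'}=(\kappa\nabla\psi_{\nu'},\nabla\psi_\nu)$ and $\mathbf b_\nu=\langle f,\psi_\nu\rangle$. For $1\le\kappa\le\Lambda$ we have $\|A\|+\|A^{-1}\|\lesssim1$. Also $\|\mathbf b\|\lesssim\|f\|_{H^{-1}}$.

## 3 Solving on all grids at once

The matrix $A$ is well conditioned but couples all levels. We replace it by a larger matrix that couples only neighbors.

### 3.1 Levelwise recursion for the estimator

Let $\mu$ be a vector field that is piecewise constant on $\mathcal T_\ell$. For an interior face $F$, let $[\![\mu]\!]_F$ be the sum of the two outward normal components, and put $J_\ell\mu=(h_\ell^{d/2}[\![\mu]\!]_F)_F$. Then
$$\|J_\ell\mu\|\lesssim\|\mu\|,\qquad J_{\ell+1}\mu=ZJ_\ell\mu .$$
Here $Z$ copies the value on a face, multiplied by $2^{-d/2}$, to its $2^{d-1}$ subfaces, and gives zero on the other faces. Thus $\|Z\|=2^{-1/2}$.

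For $v_\ell=x_0+\dots+x_{\ell-1}$, define $\eta_0=0$ and
$$\eta_\ell=(j_\ell,o_\ell)=\big(J_\ell(\kappa_\ell\nabla v_\ell),\ w_\ell\nabla v_\ell\big),\qquad1\le\ell<L .$$
These are the signed jump and oscillation terms of a residual estimator. The field $o_\ell$ is stored in the $L^2$-normalized basis of indicator functions on $\mathcal T_\ell$. Set $r_0=s_0=0$ and
$$r_\ell=w_{\ell+1}/w_\ell,\qquad s_\ell=(\kappa_{\ell+1}-\kappa_\ell)/w_\ell\qquad(\ell\ge1).$$
Since $v_{\ell+1}=v_\ell+x_\ell$,
$$o_{\ell+1}=r_\ell o_\ell+w_{\ell+1}\nabla x_\ell,\qquad j_{\ell+1}=Zj_\ell+J_{\ell+1}(s_\ell o_\ell+\kappa_{\ell+1}\nabla x_\ell).\tag{3.1}$$
We write this as $\boldsymbol\eta=R\boldsymbol\eta+S\mathbf x$. Both $R$ and $S$ raise the level by one.

Let $\psi_\nu$ have level $\ell$. In $(\kappa\nabla v_\ell,\nabla\psi_\nu)$ we may replace $\kappa$ by $\kappa_{\ell+1}$. Integration by parts in the term containing $\kappa_\ell$ gives
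$$(\kappa\nabla v_\ell,\nabla\psi_\nu)=\sum_Fh_\ell^{-d/2}(j_\ell)_F\int_F\psi_\nu+(s_\ell o_\ell,\nabla\psi_\nu)=:(G\boldsymbol\eta)_\nu .\tag{3.2}$$
Let $A_0$ be the part of $A$ that couples equal levels. By (3.1), (3.2) and symmetry,
$$A=A_0+G(I-R)^{-1}S+S^\top(I-R^\top)^{-1}G^\top.\tag{3.3}$$

### 3.2 The extended system

For $\mathbf z=(\mathbf x,\boldsymbol\eta,\boldsymbol\xi)$, define the symmetric matrix
$$B=\begin{pmatrix}A_0&G&S^\top\\G^\top&0&R^\top-I\\S&R-I&0\end{pmatrix}.$$

**Theorem 3.1 (Sparse and stable formulation).** *For all positive $\kappa_L$ and $w$, the matrix $B$ is invertible, and $B\mathbf z=(\mathbf b,0,0)$ implies $A\mathbf x=\mathbf b$. For $\rho$-admissible input,*
$$\|B\|\lesssim1,\qquad\|B^{-1}\|\lesssim\lambda_L^2,\qquad\lambda_L=\min\{L,(1-\rho)^{-1}\}.$$

*Proof.* The matrix $R$ is nilpotent. The last two rows of $B\mathbf z=(\mathbf b,\mathbf b',\mathbf b'')$ give
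$$\boldsymbol\xi=(I-R^\top)^{-1}(G^\top\mathbf x-\mathbf b'),\qquad\boldsymbol\eta=(I-R)^{-1}(S\mathbf x-\mathbf b'').$$
By (3.3), the first row becomes
$$A\mathbf x=\mathbf b+G(I-R)^{-1}\mathbf b''+S^\top(I-R^\top)^{-1}\mathbf b'.$$
This proves the first claim.

For admissible input, $|s_\ell|\le1$ and $r_\ell\le2^{d/2}$. All powers of $h_\ell$ cancel in $A_0$, $G$, $R$ and $S$. These matrices have bounded entries and boundedly many nonzero entries per row and column, so $\|B\|\lesssim1$.

It remains to show $\|(I-R)^{-1}\|\lesssim\lambda_L$. Admissibility gives $\|r_\ell o_\ell\|\le\rho\|o_\ell\|$. If $(I-R)(j,o)=\mathbf e$, then
$$\|o\|\le\sum_{k<L}\rho^k\|\mathbf e\|\le\lambda_L\|\mathbf e\|,\qquad(1-2^{-1/2})\|j\|\lesssim\|o\|+\|\mathbf e\|.\qquad∎$$

## 4 Convolutional neural networks with shared weights

### 4.1 Data decomposition

A *pixel* $(\ell,i)$ is the cube $h_\ell(i+[0,1)^d)$, where $0\le\ell<L$ and $i\in\{0,\dots,2^\ell-1\}^d$. A *multilevel image* has a fixed number of real channels at every pixel.

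Each level-$\ell$ entry of $\mathbf z$ belongs to a node, face or simplex. It is stored in the level-$\ell$ pixel containing the barycenter of that object. Channels belonging to boundary nodes and boundary faces are unused, and $B$ is extended by the identity on them. The matrix $P$ extracts $\mathbf x$ from the image $\mathbf z$.

The input image $\mathbf a$ contains, at a pixel of level $\ell$, the constant $1$ and the values of $\kappa_{\ell+1},w_{\ell+1},r_\ell,s_\ell$ on the simplices of $\mathcal T_{\ell+1}$ in that pixel. For admissible input, these values are uniformly bounded.

### 4.2 Architecture

A *multilevel convolution* of radius $k_0$ is the sum of a standard, a strided and a transposed strided convolution:
$$(K\mathbf z)_{\ell,i}=\sum_{|j|_\infty\le k_0}\Big(K_j^0\mathbf z_{\ell,i+j}+K_j^+\mathbf z_{\ell+1,2i+j}+K_j^-\mathbf z_{\ell-1,(i+j)/2}\Big).\tag{4.1}$$
Positions that are not pixels contribute zero. The kernels do not depend on $\ell$. Below, every occurrence of $K$ has its own trainable kernels.

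Let $\sigma:\mathbb R\to\mathbb R$ be real analytic, for example softplus or $\tanh$, and let $\odot$ be the entrywise product. A *gate network* maps $\mathbf a$ to an image $\mathbf g$ through a fixed number of layers
$$\mathbf g\mapsto K\mathbf g+K\sigma(K\mathbf g)+K\mathbf g\odot K\mathbf g .$$
The *cell* $\Phi_\theta$ maps a state $\mathbf z$ and a load $\mathbf c$ to a new state through a fixed number of layers
$$\mathbf v\mapsto K(K\mathbf g\odot K\mathbf v),$$
starting from $\mathbf v=(\mathbf z,\mathbf c)$. The solver blocks in [14, 23] have this form, except that products are approximated there and are exact here. All kernels together form $\theta\in\mathbb R^p$, and $p$ does not depend on $L$.

We have $\Phi_\theta(\mathbf z,\mathbf c)=W_\theta(\mathbf a)\mathbf z+E_\theta(\mathbf a)\mathbf c$. The output is read from the equilibrium for the load $\mathbf c=P^\top\mathbf b$:
$$\mathbf x_\theta=P(I-W_\theta)^{-1}E_\theta P^\top\mathbf b,\qquad\Psi_\theta=\mathcal C(\mathbf x_\theta).$$
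It is defined whenever the *stability factor* $\chi_\theta(\mathbf a)=1+\|(I-W_\theta(\mathbf a))^{-1}\|$ is finite.

A *step* leads from a pixel to any position occurring in (4.1). A matrix $M(\mathbf a)$ has *range $n$* if its rows at a pixel involve only positions within $n$ steps, and are computed from the input there by a rule independent of the pixel and of $L$. Ranges add under matrix products. For fixed $\rho$, we write
$$\|M\|_L=\sup\{\|M(\mathbf a)\|:\ \mathbf a\text{ is }\rho\text{-admissible on at most }L\text{ levels}\},\qquad L\le\infty .$$

## 5 Expressivity and generalization results

### 5.1 Exact representation

**Theorem 5.1.** *There are an architecture and weights $\theta_*$, depending only on $d$ and $\Lambda$, such that $\Psi_{\theta_*}=u_L$ for all $L$, all positive $\kappa_L,w$ and all $f$. For $\rho$-admissible input, $\chi_{\theta_*}\lesssim\lambda_L^4$. If $\rho<1$, then $\|W_{\theta_*}\|_\infty\le q_*$ for some $q_*=q_*(d,\Lambda,\rho)<1$.*

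*Proof.* If $k_0$ is large enough, $B$ has range one. By (3.1), (3.2) and the definition of $A_0$, each entry is affine in the neighboring values of $\mathbf a$. The coefficients depend only on the relative position of the entry and on which neighboring positions are pixels. This last information determines both the nearby boundary and the position of a pixel in its parent.

The constant channel of $\mathbf a$ records this information as zeros and ones. Any function of finitely many such values is a polynomial. Hence the entries of $B$ are fixed polynomials in the neighboring input values, and a gate network of fixed size computes them.

One cell layer can then apply $B$ by copying the neighbors into channels, multiplying by the gates and summing. Two layers realize
$$(\mathbf z,\mathbf c)\mapsto(\mathbf z,\mathbf c-B\mathbf z)\mapsto\mathbf z+\omega B(\mathbf c-B\mathbf z).$$
The equilibrium is $B^{-1}\mathbf c$. Choose $\omega\simeq1$ with $\omega\|B\|^2\le1$ for all $1$-admissible inputs. Then $W_{\theta_*}=I-\omega B^2$ has norm $1-\omega\|B^{-1}\|^{-2}$. All claims now follow from Theorem 3.1. ∎

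An architecture with more channels, more layers or a larger radius contains this network. From now on we fix any such architecture and a cube $\Theta=[-\beta,\beta]^p$ containing $\theta_*$.

### 5.2 Explicit transfer from coarse to fine grids

Let $\rho<1$ and $q_*\le q<1$. Given $L_0$, define
$$\Theta_q=\{\theta\in\Theta:\|W_\theta\|_{L_0}\le q\},\qquad\operatorname{err}_L(\theta)=\|P(I-W_\theta)^{-1}E_\theta P^\top-A^{-1}\|_L .$$
Membership in $\Theta_q$ involves neither solution data nor grids beyond level $L_0$. Let $n$ bound the ranges of $W_\theta$, $E_\theta$, $B$ and $P$, and put
$$c_0=\lceil\log_2(4k_0+4)\rceil,\qquad C_d=(3\cdot2^d)^{1/2}.$$

**Theorem 5.2.** *Let $m\in\mathbb N$ satisfy $C_dq^m\le1/2$, and let $L_0\ge3((m+2)n+c_0)$. For every $\theta\in\Theta_q$ the following hold.*

1. *$\|W_\theta^m\|_\infty\le1/2$ and $\|(I-W_\theta)^{-1}\|_\infty\le2C_d/(1-q)$.*
2. *$\operatorname{err}_\infty(\theta)\le C_d\operatorname{err}_{L_0}(\theta)+Cq^m$.*
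3. *If the state has exactly the channels of $(\mathbf x,\boldsymbol\eta,\boldsymbol\xi)$, then*
$$\|(I-W_\theta)^{-1}E_\theta-B^{-1}\|_\infty\le C\,\|(I-W_\theta)^{-1}E_\theta-B^{-1}\|_{L_0}.$$

*The constant $C$ depends only on $d,\Lambda,\rho,q$ and a bound for $\|E_\theta\|_\infty$.*

The proof is in Appendix A. It does not use analyticity and also covers ReLU gates.

By part 1, the equilibrium is reached to relative accuracy $\varepsilon$ after $O(\log(1/\varepsilon))$ applications of the cell, at every resolution. In part 2, the term $q^m$ can be taken as a fixed power of the training mesh width. The error there is measured in the operator norm from $H^{-1}$ to $H^1_0$, in which the Galerkin method on the training grid itself has an error of order one. Part 3 removes the term $q^m$ when all channels are loaded and supervised. We next remove it using solution data alone.

### 5.3 Training with finitely many samples

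Let $\Gamma_L$ be the open convex set of all discrete data $\mathbf y=(\kappa_L,w_1,\dots,w_L,\mathbf b)$ with positive $\kappa_L$ and $w$. For $L\le L_0$, averaging $\kappa$ and discarding the finer levels defines an open linear map $\Gamma_{L_0}\to\Gamma_L$, which we suppress in the notation.

As usual in multilevel training, a sample consists of $\mathbf y\in\Gamma_{L_0}$ and its Galerkin solutions on the levels $1,\dots,L_0$. With $e_L(\theta,\mathbf y)=\mathbf x_\theta-A^{-1}\mathbf b$, the training error for $M$ samples is
$$\mathcal L(\theta)=\Big(\frac1M\sum_{i=1}^M\sum_{L\le L_0}\|e_L(\theta,\mathbf y_i)\|^2\Big)^{1/2}.$$
We set $\mathcal L(\theta)=\infty$ if one of the outputs is undefined. The $\mathbf y_i$ are drawn independently from a distribution with a Lebesgue density.

**Theorem 5.3 (Generalization to all resolutions).** *There are $L_*,N\in\mathbb N$, depending only on $d$, $\Lambda$, $\beta$ and the architecture, with the following property. Let $L_0\ge L_*$ and $M\ge p+1$. Almost surely there is $C<\infty$ such that*
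$$\|\nabla(u_L-\Psi_\theta)\|\le C\,\chi_\theta(\mathbf a)^N\,\mathcal L(\theta)\,\|f\|_{H^{-1}}\tag{5.1}$$
*for all $\theta\in\Theta$, all $L$, all $f$ and all $1$-admissible inputs with $\chi_\theta(\mathbf a)<\infty$. If, in addition, $\rho$, $q$ and $L_0$ are as in Theorem 5.2, then*
$$\operatorname{err}_\infty(\theta)\le C'\mathcal L(\theta)\qquad\text{for all }\theta\in\Theta_q,\tag{5.2}$$
*with $C'<\infty$ almost surely.*

The proof is in Appendix B. Since $\theta_*\in\Theta_q$ and $\mathcal L(\theta_*)=0$, Theorem 1.1 follows from (5.2) and Lemma 2.3.

The test inputs need not resemble the training inputs. By (5.1), zero training error implies exactness for every measurable $1\le\kappa\le\Lambda$ and every $L$, whenever the equilibrium is unique.

The bound is linear in $\mathcal L$ although the weights are not identifiable. This leads to the parametric rate for noisy data.

**Theorem 5.4 (Noisy data).** *In the setting of (5.2), let the sampling distribution be supported in a compact set of $\rho$-admissible data. Add independent centered noise $\zeta_i$, independent of the inputs and with $\mathbb E\|\zeta_i\|^2\le\tau^2$, to the solution vectors of sample $i$. Let $\hat\theta$ minimize the resulting mean squared training error over $\Theta_q$ up to $\gamma^2$. There is a deterministic constant $C$ such that, for $0<\delta<1$ and $M\ge C/\delta$,*
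$$\operatorname{err}_\infty(\hat\theta)\le C\Big(\frac{\tau}{\sqrt{\delta M}}+\gamma\Big)$$
*with probability at least $1-\delta$.*

Linearity of the cell in its state is not essential either.

**Corollary 5.5 (Nonlinear cells).** *Add a term $K\big(\sigma(K\mathbf g+K\mathbf v)-\sigma(K\mathbf g)\big)$ to every layer of the cell. Let $\rho<1$, and restrict training and test data to $\rho$-admissible inputs with $\|\mathbf b\|\le1$. Let $\Theta_q$ consist of the weights for which the cell is $q$-Lipschitz in $\mathbf z$ for all such data on at most $L_0$ levels. If $L_0$ is large enough and $M\ge p+1$, then almost surely there is $C<\infty$ such that*
$$\|\nabla(u_L-\Psi_\theta)\|\le C\mathcal L(\theta)$$
*for all $\theta\in\Theta_q$, all $L$ and all such data.*

### 5.4 Size of the training grid

The proof of Theorem 5.3 gives no value for $L_*$. At this level of generality, no computable bound exists.

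**Proposition 5.6.** *Fix $d$, $\Lambda$, $\rho<1$ and $q\in(q_*,1)$. No computable function assigns to each architecture and each $\beta\in\mathbb N$ a level $L_*$ such that $\operatorname{err}_{L_*}(\theta)=0$ implies $\operatorname{err}_\infty(\theta)=0$ for all $\theta\in\Theta$ with $\|W_\theta\|_\infty\le q$.*

The proof is in Appendix C. Theorem 5.2 bounds the effect of training below the critical level.

## 6 Outlook

With shared weights and a stability constraint on the training grids, the data needed by a multilevel CNN do not grow with the target accuracy or the test resolution. Training is one fixed finite-dimensional optimization problem. We do not prove that gradient descent solves it, and we report no numerical experiments.

The level $L_*$ and the constants in Section 5.3 are not explicit. It would be useful to identify restricted architectures for which they are small. For merely bounded coefficients, the constructed weights have $\chi_{\theta_*}\lesssim L^4$, but we do not know a condition on coarse grids that ensures polynomial growth for all trained weights. Finally, the sparsity of the trained hidden channels determines the cost of evaluation with the adaptive masks of [23] and remains to be studied.

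## A Proof of the transfer bounds

**Lemma A.1 (Localization).** *If $M(\mathbf a)$ has range $n'$, then $\|M\|_\infty\le C_d\|M\|_{3(n'+c_0)}$.*

*Proof.* Put $\bar n=n'+c_0$, and take an admissible input on $L$ levels. A *window* is given by a multiple $k<L$ of $\bar n$ and a cube $\Omega\subset\overline D$ of side $2^{-k}$ with corners in $2^{-k-1}\mathbb Z^d$. It consists of the pixels in $\Omega$ with levels $k<\ell<k+3\bar n$. For $k=0$ we include level $0$. Every pixel lies in at most $3\cdot2^d$ windows.

Rescale $\Omega$ to $D$. For $\ell\ge1$, this maps $\mathcal T_{k+\ell}|_\Omega$ onto $\mathcal T_\ell$ and preserves the index relations in (4.1). The rescaled $\kappa$ and $w_{k+\ell}$ form an admissible input $\tilde{\mathbf a}$ on $\min\{L-k,3\bar n\}$ levels. It agrees with $\mathbf a$ on the window.

Consider a pixel of level $\ell$. If $\ell<2\bar n$, choose the window with $k=0$. Otherwise choose $k$ with $\bar n\le\ell-k<2\bar n$. The positions within $n'$ steps then have levels strictly between $k$ and $k+3\bar n$. Their cubes lie within distance
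$$(k_0+1)2^{n'}h_\ell\le2^{-k-2}$$
of the corner of the pixel, in the maximum norm. Some $\Omega$ contains the intersection of this box with $D$.

In both cases, the pixel and its rescaled copy see the same inputs and the same missing positions. The corresponding rows of $M(\mathbf a)$ and $M(\tilde{\mathbf a})$ therefore agree. Let $\tilde{\mathbf z}$ be the rescaled restriction of $\mathbf z$ to a window, extended by zero. Then
$$\|M(\mathbf a)\mathbf z\|^2\le\sum_{\text{windows}}\|M(\tilde{\mathbf a})\tilde{\mathbf z}\|^2\le3\cdot2^d\,\|M\|_{3\bar n}^2\|\mathbf z\|^2.\qquad∎$$

*Proof of Theorem 5.2.* For $j\le m$, Lemma A.1 gives $\|W_\theta^j\|_\infty\le C_dq^j$. Hence
$$\sum_{j\ge0}\|W_\theta^j\|_\infty\le\sum_{j<m}C_dq^j\sum_{i\ge0}2^{-i}\le\frac{2C_d}{1-q},$$
which proves part 1.

For part 2, the matrix
$$M=P\sum_{j<m}\big(W_\theta^jE_\theta-W_{\theta_*}^jE_{\theta_*}\big)P^\top$$
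has range at most $(m+2)n$. It differs from the error matrix by two tails of the form $PW^m(I-W)^{-1}EP^\top$. By the preceding estimates, their norms are at most $Cq^m$ on any number of levels. Therefore
$$\operatorname{err}_\infty\le C_d\|M\|_{L_0}+2Cq^m\le C_d\operatorname{err}_{L_0}+2(C_d+1)Cq^m .$$

For part 3, the matrix
$$M'=I-W_\theta-E_\theta B=(I-W_\theta)\big(B^{-1}-(I-W_\theta)^{-1}E_\theta\big)B$$
has range at most $2n$. The two outer factors and their inverses are bounded uniformly in $L$, by part 1 and Theorem 3.1. Apply Lemma A.1 to $M'$. ∎

## B Proofs of the generalization theorems

We use two classical results. Let $\mathcal K\subset\mathbb R^p$ be a compact cube containing $\Theta$ in its interior $U$.

**(F)** The ring of germs of real analytic functions on $\mathcal K$ is Noetherian [11].

**(H)** Let $F^1,\dots,F^k$ be real analytic near $\mathcal K$ and not all zero. There is a proper analytic surjection from a $p$-dimensional manifold onto $U$ under which the ideal $(F^1,\dots,F^k)$ is locally generated by a monomial in suitable coordinates [15], [4, Theorem 1.10].

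By compactness, (H) gives finitely many analytic maps $\pi:(-2,2)^p\to U$, each with a multi-index $\alpha$, such that the sets $\pi([-1,1]^p)$ cover $\Theta$ and
$$F^j(\pi(t))=t^\alpha H^j(t),$$
where the $H^j$ are analytic and have no common zero.

### B.1 Proof of Theorem 5.3

**Step 1: One monomial divides all errors.** Define
$$F_L(\theta,\mathbf y)=\det(I-W_\theta(\mathbf a))\,e_L(\theta,\mathbf y).$$
By Cramer's rule, $F_L$ extends to a real analytic function on $\mathbb R^p\times\Gamma_L$. It is not identically zero, since $F_L(0,\mathbf y)=-A^{-1}\mathbf b$.

Consider the ideal generated by all components of $F_L(\cdot,\mathbf y)$, for all $L$ and all $\mathbf y\in\Gamma_L$. By (F), finitely many of these components $F^1,\dots,F^k$ generate it. Let $L_*$ be the largest level occurring among them, and apply (H). There are finitely many maps $\pi$, so it suffices to consider one.

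For every $L$ and $\mathbf y$, the function $F_L(\pi(\cdot),\mathbf y)$ is divisible by $t^\alpha$. Thus its $t_j$-derivatives of order less than $\alpha_j$ vanish on $\{t_j=0\}$. Division of power series gives
$$F_L(\pi(t),\mathbf y)=t^\alpha H_L(t,\mathbf y)\tag{B.1}$$
with $H_L$ jointly analytic. Let $H=(H_L)_{L\le L_0}$, regarded as a function on $(-2,2)^p\times\Gamma_{L_0}$. The $H^j$ have no common zero, and the maps $\Gamma_{L_0}\to\Gamma_L$ are open. Hence
$$H(t,\cdot)\not\equiv0\qquad\text{for every }t.\tag{B.2}$$

**Step 2: The training error bounds the monomial.** We claim that for almost all $(\mathbf y_1,\dots,\mathbf y_{p+1})$, the functions $H(\cdot,\mathbf y_i)$ have no common zero.

Suppose that $H(t,\mathbf y_i)=0$ for all $i$. By (B.2) and the connectedness of $\Gamma_{L_0}$, the function $H(t,\cdot)$ vanishes to finite order at each $\mathbf y_i$. Hence some $\mathbf y$-derivative $D_i$, possibly of order zero, of a component of $H$ satisfies
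$$D_i(t,\mathbf y_i)=0,\qquad\nabla_{\mathbf y}D_i(t,\mathbf y_i)\ne0 .$$
There are countably many choices of $(D_1,\dots,D_{p+1})$. For each choice, these conditions define a submanifold of codimension $p+1$ in the space of $(t,\mathbf y_1,\dots,\mathbf y_{p+1})$, because the $\mathbf y$-gradients lie in different blocks. Its dimension is $(p+1)\dim\Gamma_{L_0}-1$, so its projection to $\Gamma_{L_0}^{p+1}$ is a null set. This proves the claim.

By compactness, $\sum_i\|H(t,\mathbf y_i)\|^2$ almost surely has a positive minimum on $[-1,1]^p$. The finitely many determinants belonging to the training inputs are bounded on $\mathcal K$. By (B.1),
$$|t^\alpha|\le C\,\mathcal L(\pi(t))\qquad\text{for all }t\in[-1,1]^p .\tag{B.3}$$

**Step 3: The monomial bounds every test error.** The constants in this step are deterministic and independent of $L$ and of the test input.

Each entry of $W_\theta(\mathbf a)$ and $E_\theta(\mathbf a)$ is one of finitely many analytic functions of $\theta$ and of boundedly many input values. For $1$-admissible input, these values lie in a fixed compact set. The entries therefore extend holomorphically, with a uniform bound, to a fixed complex neighborhood of $\Theta$. Each row and column has boundedly many nonzero entries, so the operator norms are uniformly bounded there. On a smaller neighborhood, Cauchy's estimate gives $\|W_{\theta'}-W_\theta\|\le C\|\theta'-\theta\|$.

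Let $\theta=\pi(t)\in\Theta$ with $t\in[-1,1]^p$, and let $\chi=\chi_\theta(\mathbf a)<\infty$. By a Neumann series, $\|(I-W_{\theta'})^{-1}\|\le2\chi$ for complex $\theta'$ with $\|\theta'-\theta\|\le c/\chi$. On this ball, $e_L(\cdot,\mathbf y)$ is holomorphic and bounded by $C\chi\|\mathbf b\|$.

The map $\pi$ has a holomorphic Lipschitz extension near $[-1,1]^p$. Hence $e=e_L(\pi(\cdot),\mathbf y)$ is holomorphic, with the same bound, on the polydisc of radius $\varrho=c'/\chi<1$ about $t$.

By (B.1), $e$ is divisible by the monomial at the real points of the polydisc. If the polydisc meets a hyperplane $\{t'_j=0\}$, the intersection is a polydisc with real center. By the identity theorem, the $t'_j$-derivatives of $e$ of order less than $\alpha_j$ vanish on all of it. Thus $e(t')/(t')^\alpha$ is holomorphic on the whole polydisc.

For each $j$, take the circle about $t_j$ of radius $\varrho/4$ if $|t_j|\ge\varrho/2$, and of radius $3\varrho/4$ otherwise. On this circle, $|t'_j|\ge\varrho/4$. The maximum principle on the product of the circles yields
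$$\|e_L(\theta,\mathbf y)\|\le|t^\alpha|\,(4/\varrho)^{|\alpha|}\,C\chi\|\mathbf b\|\le C\chi^N|t^\alpha|\,\|\mathbf b\|,\tag{B.4}$$
where $N=1+\max|\alpha|$, the maximum being taken over all maps $\pi$.

Combining (B.3), (B.4) and Lemma 2.3 proves (5.1). Part 1 of Theorem 5.2 bounds $\chi$ for $\theta\in\Theta_q$ and $\rho$-admissible input, which gives (5.2). ∎

### B.2 Proof of Theorem 5.4

Fix a map $\pi$, and let $X=\{t\in[-1,1]^p:\pi(t)\in\Theta_q\}$. This set is compact. Let $Y$ be the support of the sampling distribution. The determinants in $F_1,\dots,F_{L_0}$ do not vanish near $X\times Y$. There we can write
$$\big(e_L(\pi(t),\mathbf y)\big)_{L\le L_0}=t^\alpha\tilde H(t,\mathbf y)$$
with $\tilde H$ analytic. By (B.2) and compactness, $\mathbb E\|\tilde H(t,\mathbf y)\|^2\ge2c>0$ on $X$.

Multiply $\tilde H$ by a smooth cutoff in $t$ that equals one on $X$, and define
$$Z_1(t)=\frac1M\sum_i\langle\zeta_i,\tilde H(t,\mathbf y_i)\rangle,\qquad Z_2(t)=\frac1M\sum_i\|\tilde H(t,\mathbf y_i)\|^2-\mathbb E\|\tilde H(t,\mathbf y)\|^2 .$$
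Every $t$-derivative of $Z_1$ or $Z_2$ is an average of independent centered terms. The embedding $H^p(\mathbb R^p)\subset L^\infty(\mathbb R^p)$ gives
$$\mathbb E\sup|Z_1|^2\le C\tau^2/M,\qquad\mathbb E\sup|Z_2|^2\le C/M .$$
For $M\ge C/\delta$, Markov's inequality shows that with probability at least $1-\delta$, for all maps $\pi$ simultaneously,
$$\sup|Z_1|\le C\tau(\delta M)^{-1/2},\qquad\sup|Z_2|\le c .$$

Write $\hat\theta=\pi(t)$. Comparing its squared training error with that of $\theta_*$ gives
$$c\,|t^\alpha|^2-2|t^\alpha|\,|Z_1(t)|\le\gamma^2 .$$
Hence $|t^\alpha|\le C(\tau(\delta M)^{-1/2}+\gamma)$. Now apply (B.4) and part 1 of Theorem 5.2. ∎

### B.3 Proof of Corollary 5.5

Fix $m$ with $C_dq^m\le1/2$, and let $L_1=3((m+2)n+c_0)$, where $n$ now bounds the range of the nonlinear cell. Let $\Theta'$ be the compact set of weights satisfying the Lipschitz condition on at most $L_1$ levels. For $L_0\ge L_1$, it contains $\Theta_q$.

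Write $\Phi_\theta^m$ for $m$ iterations with the load fixed. The proof of Lemma A.1 applies unchanged to the differences $\Phi_\theta^m(\mathbf z)-\Phi_\theta^m(\mathbf z')$. For $\theta\in\Theta'$, the map $\Phi_\theta^m$ is therefore $1/2$-Lipschitz on any number of levels, and the cell has a unique equilibrium $\mathbf z_\theta$.

Each entry of $\Phi_\theta^m$ is one of finitely many local analytic functions, and it vanishes when the local values of $(\mathbf z,\mathbf b)$ vanish. It follows that $\|\mathbf z_\theta\|\le2\|\Phi_\theta^m(0)\|\le C$. It also follows that $\Phi^m$ is holomorphic and bounded in the Euclidean norm on a complex ball of fixed radius about $(\theta,\mathbf z_\theta)$. By Cauchy's estimates and Banach's fixed point theorem, the fixed point extends to a bounded holomorphic function on a complex ball of fixed radius about $\theta$. All constants are independent of $L$ and of the data.

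The admissible data form a convex set with nonempty interior. On this interior, the extension is jointly analytic in weights and data by the implicit function theorem. Cover $\Theta'$ by finitely many cubes whose doubles lie in the balls just constructed. On each cube, either all errors vanish identically, or Steps 1–3 apply with $F_L=e_L$, with this interior in place of $\Gamma_L$, and with a constant in place of $\chi$. The bound extends to all admissible data by continuity. ∎

## C Proof of Proposition 5.6

It is undecidable whether a two-counter machine halts when started with empty counters [19]. Given a machine, enlarge the network of Theorem 5.1 by one state channel per instruction. A value in such a channel at the pixel $(L-1,(i_1,i_2,0,\dots,0))$ represents that instruction with counters $i_1$ and $i_2$.

Zero padding allows the gates to detect whether $i_j=0$ and whether a pixel lies on the finest level. The cell can therefore perform the following additional operations, with a parameter $\epsilon>0$.

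- At the pixel $(L-1,0)$, it copies the load entry of the center node into the initial instruction channel.
- It moves each value, multiplied by $\epsilon$, to the channel and pixel of the next configuration. Values that leave the grid are lost.
- It adds $\epsilon$ times the halting channel to the $\mathbf x$-channel of the center node of the same pixel.

The architecture and a bound $\beta$ are computable from the machine. The new iteration matrix is $(W_{\theta_*}\oplus0)+\epsilon W'$, where $\|W'\|_\infty<\infty$. Its norm is at most $q$ if $\epsilon$ is small.

If the machine does not halt within the grid, the output is unchanged and exact. If it does, and the injected load entry is nonzero, the output changes by a nonzero multiple of $P(\omega B^2)^{-1}\mathbf e$, where $\mathbf e$ is a unit vector in an $\mathbf x$-channel. This vector is nonzero because $B^2$ is positive definite.

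Thus $\operatorname{err}_L>0$ exactly when the machine halts with both counters staying below $2^{L-1}$. With a level $L_*$ as in the proposition, the machine would halt if and only if it halts with counters below $2^{L_*-1}$. The latter is decidable by a finite search, so $L_*$ cannot be computable. ∎
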